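# Exact Polylogarithmic Descriptions of Maximal Invariant Sets of Nonresonant Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal admissible invariant set of a stable linear system is obtained by propagating the constraints over a finite horizon $k$, and its number of facets can be proportional to $k$. We show that, under a nonresonance condition on the spectrum, auxiliary variables compress this description without any approximation. In every fixed dimension, the set is the projection of a polyhedron whose number of inequalities per constraint is polynomial in $\log k$ and $\log\kappa$, where $\kappa$ bounds the overshoot on the constraint polytope. The condition holds for every real spectrum, for almost every choice of the arguments of the complex eigenvalues, and for every fixed stable continuous time plant as its sampling period tends to zero. For real spectra the result extends to polytopic disturbances with a safety margin. The descriptions have real coefficients, and we bound their size, not the cost of computing them.

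## 1 Introduction

The maximal admissible invariant set collects the initial states from which a system never violates its constraints. It is the usual terminal set in predictive control and the basis of reference governors (Blanchini and Miani, 2008). For a stable linear system with $p$ constraints it is a polytope, described by $pk$ inequalities for a suitable horizon $k$ (Gilbert and Tan, 1991; Kolmanovsky and Gilbert, 1998). Light damping and fast sampling make $k$ large, even in the plane.

Bounds on the horizon are given by Ossareh and Kolmanovsky (2023) and Wang and Axehill (2026). Ahmadi and Günlük (2018) optimize over the set in polynomial time when the spectral radius is bounded away from one. Athanasopoulos, Smpoukis and Jungers (2017, Section 7.3) observed that the horizon need not be traversed step by step. Their $T$-product lift, which works with $A^T$ in place of $A$, reaches the set in about $2\sqrt k$ set operations. The resulting polytope is unchanged, however, and so is its number of facets. We ask whether the same time-shift structure can shorten the description itself.

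We allow auxiliary variables. These appear in implicit controlled invariant sets (Anevlavis et al., 2021), which need not be maximal. They also appear in constrained zonotope recursions (Gheorghe et al., 2026), which grow with the horizon. Low dimension alone does not give short descriptions, since generic polygons with $k$ edges need $\Omega(\sqrt k)$ inequalities (Fiorini et al., 2012). The closest exact results known to us concern two special orbits of linear maps, listed in Table 1. Both rely on reflection symmetries, which a general stable system lacks.

| Set | Inequalities | Source |
|---|---|---|
| Regular $k$-gon (orbit of a rotation) | $O(\log k)$ | Ben-Tal and Nemirovski (2001); Kaibel and Pashkovich (2013) |
| Equally spaced cyclic polytope (orbit of a unipotent map) | $O(\log k)^{\lfloor n/2\rfloor}$ | Bogomolov et al. (2015) |
| Maximal invariant set, any stable spectrum | $pk$ | Gilbert and Tan (1991) |
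| Same, real spectrum | $pL^{\gamma}$ | Corollary 1 |
| Same, all but a fraction $\delta$ of the arguments | $p(L/\delta)^{\gamma}$ | Theorem 2 |

*Table 1. Exact descriptions in dimension $n$. Here $L=\log_2(2\kappa k)$ and $\gamma$ depends only on $n$.*

The contributions are the following.

- We bound the size of an exact description by a polynomial in $L$ and a resonance parameter $H$ (Theorem 1).
- We show that $H$ is at most polylogarithmic in $k$ for real spectra and for almost all arguments of the eigenvalues, whatever their moduli (Corollary 1, Theorem 2).
- We apply the bound to fast sampling, to disturbed systems with real spectrum, and to periodic switching.

We use the factorization viewpoint of Yannakakis (1991) and the folding construction of Ben-Tal and Nemirovski. Shitov (2014) and Kwan et al. (2022) obtain sublinear bounds by subtracting a shared local part from a slack matrix, so that a safely positive remainder is left. Lemma 5 applies that idea at every time scale. We also use rounding in a reduced lattice basis, as in Babai (1986).

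**Outline.** Section 2 gives the setting. Section 3 develops certificates of nonnegativity, and Section 4 treats the slowly varying part of a constraint. The main results are in Section 5, applications in Section 6 and conclusions in Section 7. Proofs are in the Appendix.

## 2 Preliminaries

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the dimension $n$. So does the exponent $\gamma$, which may change between statements. We write $\langle y\rangle$ for the distance from $y$ to $2\pi\mathbb Z$, and
$$\sigma(y)=1-\cos y .$$
The shift on sequences is $(Sg)(t)=g(t+1)$. An *invariant space* is a linear space of real sequences on $\mathbb Z$ that is closed under all translations.

### 2.1 System and assumptions

We consider
$$x(t+1)=Ax(t),\qquad x(t)\in\mathcal X=\{x\in\mathbb R^n: c_i^\top x\le1,\ i=1,\dots,p\}.$$

**Assumption 1 (Constraints).** $\mathcal X$ is bounded.

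**Assumption 2 (Stability).** There are $\rho\in(0,1)$ and $\kappa\ge2$ such that all eigenvalues of $A$ have modulus at most $\rho$, and $|c_i^\top A^tx|\le\kappa\rho^t$ for all $i$, all $x\in\mathcal X$ and all $t\ge0$.

If $\|A^t\|\le\Gamma\rho^t$ and $\mathcal X$ lies between centred balls of radii $r_{\rm in}$ and $r_{\rm out}$, one can take $\kappa=\max\{2,\Gamma r_{\rm out}/r_{\rm in}\}$. Put
$$k=\left\lceil\frac{\log\kappa}{\log(1/\rho)}\right\rceil,\qquad L=\log_2(2\kappa k).\tag{1}$$
Then $L\ge2$. Since $\rho^k\le1/2$, we also have $1-\rho\ge1/(2k)$. The constraints at times $t\ge k$ are redundant, so the maximal admissible invariant set is
$$\mathcal S_M=\{x:\ c_i^\top A^tx\le1,\ i=1,\dots,p,\ 0\le t<k\}.\tag{2}$$

### 2.2 Lifted descriptions

**Definition 1.** A *lifted description of size $r$* of a polytope $\mathcal S$ is an identity
$$\mathcal S=\{x:\ \exists\, y\in\mathbb R^r,\ y\ge0,\ M_1x+M_2y=m_0\}$$
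with real coefficients. We write $\operatorname{xc}(\mathcal S)$ for the least possible $r$.

At most $n+r$ of the equations are independent, so $r$ controls the whole description. A polyhedron with $r$ inequalities has at most $2^r$ nonempty faces. Hence $\operatorname{xc}(\mathcal S)$ is at least the binary logarithm of the number of facets.

**Example 1.** Let $A=\operatorname{diag}(\rho,\rho^2)$, $\mathcal X=\{2x_1-x_2\le1\}\cap[-4,4]^2$ and $\kappa=12$. Take an integer $z\ge0$ with $\rho^{-z}<2$. At $x=(\rho^{-z},\rho^{-2z})$ the first constraint has slack $(1-\rho^{t-z})^2$ at time $t$, so exactly one inequality in (2) is tight. Thus $\mathcal S_M$ has at least $(k-1)/4$ facets.

**Example 2.** Let $A$ be $\rho$ times the rotation by $\theta$, with $\mathcal X=\{x_1\le1\}\cap[-2,2]^2$ and $\kappa=3$. Exactly one inequality is tight at $A^{-z}(1,0)^\top$ if $\rho^{-z}<2$ and $u\log(1/\rho)<\langle u\theta\rangle^2/2$ for $1\le u\le z$. For almost every $\theta$ we have $\langle u\theta\rangle\ge u^{-1-o(1)}$. There are then at least $k^{1/3-o(1)}$ facets as $\rho\to1$.

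### 2.3 Nonresonance and slack sequences

**Definition 2.** Let $H\ge1$. A real polynomial is *$H$-nonresonant* (for the horizon $k$) if its nonzero roots, listed with multiplicity, consist of:

- *slow* roots, with $|\arg\lambda|\le H/k$;
- $s\ge0$ *oscillating* pairs $r_je^{\pm\mathrm i\theta_j}$, whose arguments $\theta=(\theta_1,\dots,\theta_s)$ satisfy
$$\big|\#\{t\in I:t\theta\in Q\}-|I|\operatorname{vol}Q\big|\le H\tag{3}$$
for every set $I$ of at most $k$ consecutive integers and every product of arcs $Q\subseteq(\mathbb R/2\pi\mathbb Z)^s$.

The torus has volume one. A matrix is $H$-nonresonant if its characteristic polynomial is.

Let $\chi$ be a monic $H$-nonresonant polynomial of degree $n$ with roots of modulus at most $\rho$, and let $K\le k$. We denote by $\mathcal F$ the set of real sequences $(f(t))_{t\ge0}$ with
$$\chi(S)(1-f)=0,\qquad |1-f|\le\kappa,\qquad f\ge0\ \text{ on }\{0,\dots,K-1\}.$$
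The model is the slack $f(t)=1-c_i^\top A^tx$ of a point $x\in\mathcal S_M$. Our aim is to write all members of $\mathcal F$ as nonnegative combinations of a few nonnegative functions of $t$.

## 3 Certificates of nonnegativity

We call a number, set, map or space *fixed* if it is taken from a list of $(HL)^{O(1)}$ possibilities, and this list does not depend on $f$. The choice within the list may depend on $f$.

We write $\phi\succeq\psi$ on a set if, on that set, $\phi-\psi$ is a nonnegative combination of fixed nonnegative functions. Such a statement always concerns a family of pairs $(\phi,\psi)$, and asserts that one list serves the whole family. The coefficients are arbitrary nonnegative numbers.

Three rules are immediate.

1. The property $\succeq0$ is preserved by nonnegative combinations of $(HL)^{O(1)}$ terms, by products of two terms, and by composition with a fixed map.
2. If it holds on each member of a partition into fixed sets, it holds on their union. Indeed, multiply the listed functions by the indicators.
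3. If it holds for each value of a fixed parameter, with a uniform bound on the list, it holds for all values together.

The first lemma handles functions that stay away from zero.

**Lemma 1.** Let $U,W$ be fixed spaces of functions on a fixed finite set, with $\dim U=O(1)$ and $\dim(U+W)\le w\le L^{O(1)}$. If $\phi\in U$, $1\le\phi\le L^{O(1)}$, $g\in W$ and $|g|\le1/(2w)$, then $\phi+g\succeq0$.

A *phase* is a function $y(t)=\alpha t-\varphi$ with $\alpha$ fixed and $\varphi$ arbitrary.

**Lemma 2.** The following hold for phases on $\{0,\dots,k-1\}$.

(i) $\sigma(y)\succeq0$.

(ii) $\sigma(y+y')\preceq2\sigma(y)+2\sigma(y')$. Moreover, for $s\le n$ and fixed integers $|m_j|\le2^{O(L)}$,
$$\sigma\Big(\sum_{j=1}^s m_jy_j\Big)\preceq2^{s+2}\sum_{j=1}^s m_j^2\sigma(y_j).$$

(iii) Let $y(z)=0$, let $\varepsilon\ge2^{-O(L)}$ be fixed, and let $y_0$ be a number with $|y_0|\le\varepsilon$. Then $\sigma(y+y_0)\succeq\frac12\sigma(y)+g$, where $g$ lies in a fixed invariant space of dimension at most three, $g(z)=\sigma(y_0)$ and $|g|\lesssim\varepsilon^2$.

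The next lemma is the source of exactness. Logarithmically many sinusoids vanishing at a time $z$ absorb any small sequence from an invariant space, provided it is nonnegative at $z$.

**Lemma 3.** Let $W$ be a fixed invariant space of dimension at most $w\le L^{O(1)}$. Let $D\le k$ and $\lambda=O(L)$ be fixed positive integers. Let $z$ be any integer within $2^{\lambda-2}$ of every point of $\{0,\dots,D-1\}$. Suppose that $G\in W$, that $G(z)\ge0$, and that $|G(t)|\le1/(16(w+3))$ for $|t-z|\le2^\lambda$. Then
$$G(t)+\sum_{i=1}^{\lambda}\sigma\big(2\pi(t-z)/2^i\big)\succeq0\quad\text{on }\{0,\dots,D-1\}.$$

## 4 The slow part of the slack

We now separate a slack into a slow part, a negligible part and nonnegative oscillations. Put $\eta=(4k)^{-n}$. Let $E\ge1$ be a constant, and let $B$ be an integer with $n+3<B\le L^{O(1)}$. For an interval $I$ of integers, $I^*$ denotes the set of real numbers within distance $E|I|$ of $I$.

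**Lemma 4.** Suppose that $k/H^2$ exceeds a suitable constant. Then $\{0,\dots,K-1\}$ has a partition, independent of $f$, into $(HL)^{O(1)}$ intervals whose lengths are powers of $B$. If such an interval $I$ is not a single point, then $I^*\subseteq[0,K-1]$, and every $f\in\mathcal F$ has the form
$$f(t)=h(t)+e(t)+\sum_{j=1}^s a_jb_j(t)\,\sigma(\theta_jt-\varphi_j)\tag{4}$$
at the integers of $I^*$, with the following properties.

(a) We have $0\le a_j\le2^{O(L)}$, and $b_j$ is a fixed geometric sequence with $1\le b_j\le2$ on $I^*$.

(b) The sequence $e$ lies in a fixed invariant space of dimension at most $n$, and $|e|\le\eta/B$ on $I^*$.

(c) The sequence $h$ lies in a fixed invariant space of dimension at most $n+1$ that contains the constants. Among any $n+1$ consecutive integers there is one where $|h|\ge\eta$.

(d) The sequence $h$ extends to a continuous real function with $|h|\asymp|P|$ on $I^*$, for a nonzero polynomial $P$ of degree at most $n$. The constants here depend only on $n$ and $E$.

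The slow part $h$ may be negative. At such times the constraint holds only because the phases are not aligned. The location of these times depends on the initial state, so it cannot be put in a short list. The next lemma reduces the problem to such a location without listing it.

For an interval $J$ of integers, let $\pi_J(t)$ be the point of $J$ congruent to $t$ modulo $|J|$.

**Lemma 5.** Let $I$ and $h$ be as in Lemma 4. Let $w\ge1$, and suppose that $B/w^2$ exceeds a suitable constant. Then $I$ can be partitioned into fixed sets $C$, each of one of two kinds. In both, $g$ denotes any element of a fixed invariant space of dimension at most $w$.

(i) We have $h+g\succeq0$ on $C$ whenever $|g|\le\eta/B$ on $I$.

(ii) There is an interval $J\subseteq I$ of fixed length $D>n$, with $\min J\equiv\min I\pmod D$, such that, for $\tau=\max_J|h|$,
$$h+g\succeq(h+g)\circ\pi_J\ \text{ on }C\qquad\text{whenever }|g|\le\sqrt B\,\tau\text{ on }I.$$
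Moreover, either $D\le B^2$, or $-h\gtrsim\tau$ at $D$ consecutive integers of $I^*$.

## 5 The maximal invariant set

In case (ii) of Lemma 5, condition (3) leaves only a few times near $J$ at which the phases are nearly aligned. We place these times in different residue classes modulo a small prime. On each class, the oscillations either dominate $h$ or supply the sinusoids required by Lemma 3. This gives the central estimate.

**Proposition 1.** There are at most $(HL)^\gamma$ nonnegative functions on $\{0,\dots,K-1\}$ whose conic hull contains the restriction of every $f\in\mathcal F$.

**Theorem 1.** Under Assumptions 1 and 2, suppose that the power $A^T$ is $H$-nonresonant for some integer $T\ge1$. Then
$$\operatorname{xc}(\mathcal S_M)\le pT\,(HL)^{\gamma},$$
where $\gamma$ depends only on $n$.

For a real spectrum we may take $T=2$ and $H=1$.

**Corollary 1.** Under Assumptions 1 and 2, if all eigenvalues of $A$ are real, then $\operatorname{xc}(\mathcal S_M)\le pL^\gamma$. Jordan blocks are allowed.

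In general, write the nonreal eigenvalues as $r_je^{\pm\mathrm i\theta_j}$, and call $\theta\in(0,\pi)^s$ the *argument vector* of $A$.

**Theorem 2.** Consider systems satisfying Assumptions 1 and 2.

(i) For all $s$, $k$ and $\delta\in(0,1)$ there is a set $\Theta\subset(0,\pi)^s$ of relative measure at most $\delta$ with the following property. Every system with horizon $k$ and argument vector outside $\Theta$ satisfies $\operatorname{xc}(\mathcal S_M)\le p(L/\delta)^\gamma$.

(ii) For almost every $\theta$ there is a constant $C(\theta,n)$ such that every system with argument vector $\theta$ satisfies $\operatorname{xc}(\mathcal S_M)\le C(\theta,n)\,pL^\gamma$.

**Remark 1.** The exceptional sets do not depend on the moduli, the real eigenvalues, the eigenvectors or the constraints, except through $k$ in (i). In Examples 1 and 2 the number of facets is at least a power of $k$, whereas $\operatorname{xc}(\mathcal S_M)$ lies between constant multiples of $\log k$ and $(\log k)^\gamma$. The dependence on $k$ is therefore optimal up to the exponent.

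**Remark 2.** For rational data, solving a Lyapunov equation gives $\kappa$ and $\rho$ for which $L$ is polynomial in the input length; compare Ahmadi and Günlük (2018, Theorem 2.7). In fixed dimension, Corollary 1 then gives polynomially many inequalities. In Example 1 the number of facets can be exponential in the input length.

## 6 Applications

### 6.1 Fast sampling

A fixed plant completes a bounded number of oscillations within the horizon, however fast it is sampled. No arithmetic condition on its frequencies is needed.

**Corollary 2.** Let $F$ be Hurwitz and let $\mathcal X$ satisfy Assumption 1. For $A=\exp(\Delta F)$ with $0<\Delta\le1/2$,
$$\operatorname{xc}(\mathcal S_M)\le C(F,\mathcal X)\,\big(\log(1/\Delta)\big)^\gamma .$$

### 6.2 Additive disturbances

Consider $x(t+1)=Ax(t)+w(t)$, where $w(t)$ lies in a polytope $\mathcal W\ni0$ with $N$ vertices. The minimal invariant set is $\mathcal S_m=\{\sum_{j\ge0}A^jw_j:w_j\in\mathcal W\}$.

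**Corollary 3.** Suppose that Assumptions 1 and 2 hold, that $A$ has real spectrum, and that $\mathcal S_m\subseteq(1-\varepsilon)\mathcal X$ for some $\varepsilon\in(0,1)$. Define $k$ and $L$ by (1), with $2\kappa/\varepsilon$ in place of $\kappa$. Then the maximal admissible robustly invariant set has a lifted description of size at most $pN^2L^\gamma$.

### 6.3 Periodic switching

Suppose that the switching graph of Athanasopoulos et al. (2017) is a cycle of length $T$, with at most $p$ constraints per node and no disturbance. Each member of the maximal invariant multi-set is then the maximal invariant set of the product of the matrices around the cycle, subject to the at most $pT$ constraints of one period. Theorems 1 and 2 apply to this product under the same hypotheses.

## 7 Conclusions

For a nonresonant linear system of fixed dimension and bounded overshoot, the maximal invariant set has an exact description of size polylogarithmic in the horizon, even when its number of facets is proportional to the horizon. The exponent has not been optimized, and the construction is not offered as a numerical procedure. Theorem 1 need not improve on (2) when $H$ is a power of $k$. Switching graphs other than cycles are not covered.

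## Appendix A. Proofs

### A.1 Proof of Lemma 1

The admissible $\phi$ form a subset of a ball of radius $L^{O(1)}$ in a space of bounded dimension. This subset contains a $1/(2w)$-net of size $L^{O(1)}$ for the supremum norm. With $\phi_0$ in the net, write
$$\phi+g=(\phi_0-1)+(1+e),\qquad e\in U+W,\quad\|e\|_\infty\le1/w .$$
The first term is fixed and nonnegative. By Auerbach's lemma, $U+W$ has a basis $(e_i)$ of unit vectors whose coordinate functionals have norm one. So $e=\sum\xi_ie_i$ with $\sum|\xi_i|\le1$. Hence $1+e$ is a convex combination of the nonnegative functions $1$ and $1\pm e_i$. ∎

### A.2 Proof of Lemma 2

(i) Let $u$ and $v$ be the unit vectors at angles $\alpha t$ and $\varphi$, so that $\sigma(y)=1-u^\top v$. A *fold* $\Phi$ reflects a half-plane $\{\nu^\top u<0\}$, with $\|\nu\|=1$, onto its complement and fixes all other points. Then
$$1-u^\top v=1-(\Phi u)^\top\Phi v+2(\nu^\top u)_+(\nu^\top v)_-+2(\nu^\top u)_-(\nu^\top v)_+ .$$
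Each fold thus uses two nonnegative functions of $t$. It suffices to find $O(L)$ folds that send all the points $u$ to one point, since the remaining term is then a nonnegative constant.

By Dirichlet's theorem, $\alpha=2\pi a/m+\beta$ with integers $a$ and $1\le m\le2k$, and with $|\beta|\le\pi/(mk)$. Fold along the real axis. Then halve the remaining arc repeatedly, along lines whose angles are multiples of $\pi/m$. After $O(L)$ folds, every point has been sent to its representative in $[0,\pi/m]$ under the dihedral group. The angle $\alpha t$ has become $|\beta|t$. These angles are equally spaced, so $O(L)$ further folds, each through the middle of the current progression, merge them.

(ii) The first claim follows from (i) and the identity
$$2\sigma(y)+2\sigma(y')-\sigma(y+y')=\sigma(y-y')+2\sigma(y)\sigma(y').$$
Splitting $m$ into $\lfloor m/2\rfloor+\lceil m/2\rceil$ gives, by induction,
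$$\sigma(my)\preceq4^i\sigma(y)\qquad(0\le m\le2^i).\tag{5}$$
At most two different multiples occur at each depth, so only $O(L)$ instances of the identity are used. Thus $\sigma(my)\preceq4m^2\sigma(y)$. Repeated use of the first claim gives the second.

(iii) If $\varepsilon\ge1/4$, take $g=\sigma(y+y_0)-\sigma(y)/2$. Otherwise let $M$ be a power of two with $1/(8\varepsilon)<M\le1/(4\varepsilon)$. We have
$$\sigma(y+y_0)=\sigma(y_0)+\cos y_0\,\sigma(y)+\sin y_0\sin y,$$
$$\sin y-\frac{\sin My}{M}=\sum_{1\le2^i<M}2^{-i}\sin(2^iy)\,\sigma(2^iy).$$
By (i), $(1\pm\sin(2^iy))\,\sigma(2^iy)\succeq0$. With (5), this gives $\pm(\sin y-M^{-1}\sin My)\preceq M\sigma(y)$. Since $\cos y_0-\varepsilon M\ge1/2$, we may take $g=\sigma(y_0)+M^{-1}\sin y_0\sin My$. ∎

### A.3 Proof of Lemma 3

For $0\le i\le\lambda$, let $Z_i$ be the real interval $[\ell_i,\ell_i+2^i)$, where $\ell_i=2^{i-2}(\lfloor z/2^{i-2}\rfloor-2)$. It contains all points within $2^{i-2}$ of $z$, and its points are within $3\cdot2^{i-2}$ of $z$. Let $t_i\in Z_i$ be the integer congruent to $t$ modulo $2^i$. Then $t_0=z$ and $t_\lambda=t$, so the function in question equals
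$$G(z)+\sum_{i=1}^\lambda\Big[\sigma\big(2\pi(t-z)/2^i\big)+G(t_i)-G(t_{i-1})\Big].$$

Consider the $i$-th bracket on one of the eight sets on which $\lfloor8t/2^i\rfloor\bmod8$ is constant. There, $t_i$ and $t_{i-1}$ each differ from $t\bmod2^i$ by a constant. By invariance of $W$, the difference $G(t_i)-G(t_{i-1})$ lies in a fixed space of dimension at most $w$.

If $t_i=t_{i-1}$ on this set, Lemma 2(i) applies. Otherwise $t_i\notin Z_{i-1}$, so $1/8\le|t_i-z|/2^i\le3/4$. The sinusoid then lies between $1/4$ and $2$, and Lemma 1 applies to four times the bracket. ∎

### A.4 Proof of Lemma 4

*Separation of the roots.* Suppose that the argument of an oscillating root is within $1/k$ of that of another nonzero root in the list. Then $\langle m^\top\theta\rangle\le2H/k$ for a nonzero integer vector with $\|m\|_1\le2$. For $0\le t\le k/(2H)$, the points $t\theta$ miss a box of volume $\gtrsim1$ around a solution of $m^\top y=\pi$. By (3), $k/H\lesssim H$, which is excluded. In particular, the oscillating roots are simple.

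*The partition.* Let $\varepsilon_0$ be a small constant, chosen last. Proceed from the left. At position $t_*$, take an interval whose length is the largest power of $B$ not exceeding
$$\varepsilon_0\min\{t_*,K-1-t_*\}/(HL),$$
or a single point if this number is less than one. Each dyadic range of the minimum receives $O(BHL)$ intervals, so there are $(HL)^{O(1)}$ in all. If $I$ is not a single point, then $t_*\ge L/\varepsilon_0$ and $I^*\subseteq[t_*/2,K-1]$.

*The negligible part.* Let $C_0$ be a large constant. For some $i\in\{1,\dots,n+1\}$, no root $\lambda$ satisfies
$$iC_0L\le t_*\log(1/|\lambda|)<(i+1)C_0L .$$
Factor $\chi=\chi_1\chi_2$, where $\chi_1$ has the roots whose moduli lie above this gap. The two groups are at distance $\gtrsim1/k$, so their resultant has modulus at least $2^{-O(L)}$. Hence $u_1\chi_1+u_2\chi_2=1$ for real polynomials $u_1,u_2$ of degree at most $n$, with coefficients bounded by $2^{O(L)}$. These bounds do not depend on $C_0$.

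Put $e=-u_1(S)\chi_1(S)(1-f)$. Then $|e|\le2^{O(L)}$, $\chi_2(S)e=0$ and $\chi_1(S)(1-f+e)=0$. The roots of $\chi_2$ have modulus at most $r=\exp(-C_0L/t_*)$. Newton interpolation of $\lambda\mapsto\lambda^t$ at these roots gives $|e(t)|\le2^{O(L)}t^nr^{t-n}$. On $I^*$ this is at most $2^{O(L)}\exp(-C_0L/4)$, which is below $\eta/B$ for large $C_0$. Zero roots do not contribute for $t\ge n$, so $e$ agrees there with a member of a fixed invariant space. This proves (b).

*The oscillations.* An oscillating pair of $\chi_1$ contributes a term $-A_jr_j^t\cos(\theta_jt-\varphi_j)$ to $f$, with $A_j\ge0$. Its roots are at distance $\gtrsim1/k$ from all other roots. Applying to $1-f$ the product of the other linear factors of $\chi(S)$ shows that $A_j\le2^{O(L)}$. Write the term as
$$-A_jr_j^t+A_jr_j^t\,\sigma(\theta_jt-\varphi_j).$$
For small $\varepsilon_0$, the sequence $r_j^t$ varies by a factor at most two on $I^*$. This gives (a), with $a_j=0$ and $b_j=1$ for the pairs of $\chi_2$.

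*The slow part.* Let $h$ collect the constant $1$, the slow modes of $\chi_1$ and the terms $-A_jr_j^t$. Then $h-1$ is annihilated by a fixed monic polynomial $\tilde\chi$ of degree at most $n$, with roots of modulus at most $\rho$. Thus
$$|\tilde\chi(S)h|=|\tilde\chi(1)|\ge(2k)^{-n}.$$
The absolute values of the coefficients of $\tilde\chi$ sum to at most $2^n$. This proves (c).

Using principal logarithms of the roots, extend $h$ to an entire function that is real on the real axis. Rescale $I^*$ to $[-1,1]$. Before rescaling, the exponents were $O(HL/t_*)$. So $h$ now solves a linear differential equation of order $d\le n+1$ whose characteristic roots are $O(\varepsilon_0)$. Let $P_0$ be its Taylor polynomial of degree $d-1$, and normalize so that $\max_{|\zeta|\le1}|P_0|=1$. The equation gives $|h-P_0|\lesssim\varepsilon_0$ for $|\zeta|\le2n+5$.

One of the radii $\varrho=3,5,\dots,2n+3$ differs by at least one from the modulus of every root of $P_0$. On the annulus $\big||\zeta|-\varrho\big|\le1/2$ we then have $|P_0|\asymp1$, and hence $|h|\asymp1$. By Rouché's theorem, $h$ has at most $n$ zeros in $|\zeta|<\varrho$. Let $P$ be the monic polynomial with these zeros. The maximum principle for $h/P$ and $P/h$ gives (d). ∎

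### A.5 Proof of Lemma 5

Translate $I$ so that it starts at $0$. A *cell of level $j$* is a set $\{iB^j,\dots,(i+1)B^j-1\}\subseteq I$. The $j$-th *digit* of $t$ is $\lfloor t/B^j\rfloor\bmod B$. A set defined by prescribing $O(1)$ digits is fixed.

*Types of levels.* Let $z\in I$ and $B^{j+1}\le|I|$. Call the level $j$ *clean* for $z$ if no root of $P$ lies at a distance in $[B^{j-2},B^{j+2}]$ from $z$. At most $5n$ levels are not clean for $z$. At a clean level, let $\mu$ be the number of roots closer than $B^{j-2}$. By Lemma 4(d), there is $a>0$ such that
$$\begin{aligned}|h(t)|&\asymp a|t-z|^\mu&&\text{for }B^{j-1}\le|t-z|\le B^{j+1},\\ |h(t)|&\lesssim aB^{(j-1)\mu}&&\text{for }|t-z|\le B^{j-1}.\end{aligned}\tag{6}$$
Call the level a *funnel* if it is clean, $\mu\ge1$, and $h$ is positive on both intervals in the first line.

Call a cell *positive* if $h\asymp\max h>0$ on it. Call it *critical* if it satisfies the last sentence of (ii). Suppose that level $j$ is clean for $z$ but is not a funnel. Then every cell of lower level that contains $z$ is positive or critical. Indeed, if $h$ is negative on one of the two intervals, (6) makes the cell critical. Otherwise $\mu=0$, and the cell is positive.

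*One step.* Let $J$ be a cell of level $l\ge3$. Choose $z\in J$ and $b\in\{3,\dots,l\}$, with $b$ as small as possible, such that the levels $b,\dots,l-1$ are funnels for $z$. The value $b=l$ is always available.

Suppose that $b<l$. The root-free ranges of these levels overlap, so (6) holds at all of them with the same $a$ and $\mu$. Let $Z_j$ be the intersection of $J$ with the union of the level-$j$ cell containing $z$ and its two neighbours. Put $\phi=h+g$. For $b\le j\le l$, let $F_j$ be the $B^{j+1}$-periodic function that equals $\phi$ on $Z_j$ and equals the constant $aB^{(j-1/2)\mu}$ on the rest of a period. Then $F_l=\phi$ on $J$. We claim that
$$\phi\circ\pi_J\succeq F_b\circ\pi_J\qquad\text{if }|g|\lesssim aB^{b\mu-1/2}\text{ on }I.\tag{7}$$

Let $b\le j<l$, and prescribe the digits $j$ and $j+1$ of $t$. On the resulting set, $F_{j+1}\circ\pi_J$ is either its constant or $\phi(t_1)$ with $t_1\in Z_{j+1}$. Likewise, $F_j\circ\pi_J$ is either its constant or $\phi(t_0)$ with $t_0\in Z_j$. Both $t_0$ and $t_1$ differ from $t\bmod B^j$ by constants. By invariance, the contributions of $h$ and $g$ therefore lie in fixed spaces, whatever the positions of $J$ and $z$.

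If $t_1\in Z_j$, the two functions coincide. Otherwise, ignoring $g$, there are three cases.

- The first is $aB^{(j+1/2)\mu}$, and the second is $O(aB^{j\mu})$.
- The first is $h(t_1)$ with $|t_1-z|\ge B^j$, and the second is $aB^{(j-1/2)\mu}$.
- They are $h(t_1)$ and $h(t_0)$, where $t_1-t_0$ is a nonzero multiple of $B^{j+1}$. Then $h(t_1)\gtrsim aB^{(j+1)\mu}$ and $|h(t_0)|\lesssim aB^{j\mu}$.

For large $B$, the difference in each case lies between positive constant multiples of $aB^{j\mu}$ and $aB^{(j+1)\mu}$. The contribution of $g$ is $O(B^{-1/2})$ times the lower bound. Lemma 1 gives $F_{j+1}\circ\pi_J\succeq F_j\circ\pi_J$. Summing over $j$ proves (7).

Now prescribe the digits $b$, $b-1$ and $b-2$. On each resulting set, $F_b\circ\pi_J$ is either a positive constant or $\phi\circ\pi_{J'}$ for a cell $J'\subseteq Z_b$ of level $b-2$. If $b=l$, no inequality is needed: prescribing these digits turns $\pi_J$ into such a map $\pi_{J'}$ with $J'\subseteq J$.

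*Iteration.* Start with $J=I$, which is critical if its level is at most two. After a step, stop at a constant. For a cell $J'$, use the first applicable rule.

1. If $b<l$ and $J'$ lies outside $Z_{b-1}$, it is positive by (6). Stop.
2. If $b\le4$, it is critical. Stop.
3. By minimality of $b$, every point of $J'$ has a level in $\{b-1,\dots,l-1\}$ that is not a funnel. If such a level is clean for some point, then $J'$ is positive or critical. Stop.
4. Otherwise repeat the step with $J'$.

Each repetition uses, for every point of $J'$, a new level that is not clean. So there are at most $5n+1$ steps along any branch, and the resulting sets $C$ are defined by $O(1)$ digits.

At each step with $b<l$, Lemma 4(c) applied in $Z_{b-1}$ gives $\eta\lesssim aB^{(b-1)\mu}$. Thus (7) is available when $|g|\le\eta/B$. On a final positive cell we have $h\gtrsim\eta$, and Lemma 1 applies. This gives (i) for the branches that end at a constant or a positive cell.

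Any other branch ends at a critical cell, which lies in $Z_{b-1}$ for each of its steps with $b<l$. Hence $\tau\lesssim aB^{(b-1)\mu}$. Since $\mu\ge1$, (7) is available when $|g|\le\sqrt B\tau$. This gives (ii). ∎

### A.6 Proof of Proposition 1

If $k\lesssim H^2$, take the indicators of single times. Otherwise apply Lemmas 4 and 5. The parameters are chosen in this order:

- a large constant $R$, and $E=9(R+1)$;
- $w$, and then $R'$, large constant multiples of $L$;
- $B$, a large constant multiple of $L^4$, rounded up.

It suffices to prove $f\succeq0$ on each set $C$ of Lemma 5. For a set of the first kind, take $g=e$ and apply Lemma 2(i) to (4). Let $C$ be of the second kind, with interval $J$, length $D$ and $\tau\ge\eta$.

Number the pairs so that $a_j\ge\tau$ exactly for $j\le s'$. Let $e'$ be $e$ plus the terms of (4) with $j>s'$. It lies in a fixed invariant space of bounded dimension, and $|e'|\le(4n+1)\tau$ on $I^*$. For $j\le s'$, let $\nu_j$ be the power of two with $\nu_j\le a_j/\tau<2\nu_j$. These weights are fixed, because $1\le\nu_j\le2^{O(L)}$.

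Put $y_j(t)=\theta_jt-\varphi_j$ and $t_0=\min J$. Define a norm on $\mathbb R^{1+s'}$, and a measure of misalignment at time $t$, by
$$\|(u,y)\|^2=\frac{u^2}{D^2}+\sum_{j\le s'}\nu_jy_j^2,\qquad d(t)=\big\|\big(t-t_0,\langle y_1(t)\rangle,\dots,\langle y_{s'}(t)\rangle\big)\big\| .$$

*Step 1: few times are nearly aligned.* We claim that at most $(HL)^{O(1)}$ integers satisfy $d(t)\le R'$. This is clear if $D\le B^2$.

Otherwise $-h\gtrsim\tau$ at $D$ consecutive integers of $I^*$. There $f\ge0$ and $|e|\le\tau/B$, so the sum in (4) is $\gtrsim\tau$. At these times $t\theta$ therefore avoids a box around $\varphi$ with sides $\asymp\min\{1,\sqrt{\tau/a_j}\}$. By (3),
$$D\prod_{j\le s'}\nu_j^{-1/2}\lesssim H .$$
The times with $d(t)\le R'$ lie in $O(R')$ intervals of length $D$. Their phases lie in a box of volume $\lesssim(R')^s\prod_{j\le s'}\nu_j^{-1/2}$. By (3) again, their number is $O((R')^{s+1}H)$.

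The product of their pairwise differences has $(HL)^{O(1)}$ prime factors. So some prime $q\le(HL)^{O(1)}$ puts them in distinct residue classes. The prime and its classes are fixed.

For each class we shall find $g$, in a fixed invariant space of dimension at most $w$, such that
$$f\succeq h+g\ \text{ on the class},\qquad|g|\le\sqrt B\tau\ \text{ on }I,\qquad(h+g)\circ\pi_J\succeq0.\tag{8}$$
Here and below, relations on a class are restricted to $I$. Lemma 5(ii) then gives $f\succeq0$ on the intersection of $C$ with the class, which completes the proof.

*Step 2: a lattice.* Let
$$\Lambda=\{(u,y):\ u\in q\mathbb Z,\ y_j\in u\theta_j+2\pi\mathbb Z\ \text{ for }j\le s'\}.$$
By Hermite's inequality, it has a basis $(v_i)$ with $\prod\|v_i\|\lesssim\det\Lambda$. By Hadamard's inequality, the coordinate functionals then satisfy $\|v_i^*\|_*\lesssim1/\|v_i\|$. The lattice and the norm are fixed, so the basis is fixed too. Nonzero lattice vectors have norm at least $1/k$, and $\det\Lambda\le2^{O(L)}$. Hence $\|v_i\|\le2^{O(L)}$.

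A functional $\psi(u,y)=\beta u+m^\top y$ has
$$\|\psi\|_*^2=\beta^2D^2+\sum m_j^2/\nu_j .\tag{9}$$
If $\psi$ takes values in $2\pi\mathbb Z$ on the lattice vectors with $u=0$, then $m$ is an integer vector.

*Step 3: a class on which $d>R$.* The points $(t-t_0,y(t))$, for $t$ in the class, lie in one coset $\sum\xi_iv_i+\Lambda$, where we take $|\xi_i|\le1/2$. All elements of this coset have norm greater than $R$. Hence $|\xi_i|\|v_i\|\gtrsim R$ for some $i$.

Choose a power of two $M\ge1$ with $1/4\le M|\xi_i|\le1/2$, and put $\psi=2\pi Mv_i^*$. There are $O(L)$ possible choices, so $\psi$ is fixed. Its vector $m$ is integral, and $\|\psi\|_*\lesssim1/R$. On the class, $\sigma(\psi(t-t_0,y(t)))$ is a constant not less than one. Lemma 2(ii) and (9) give, on the class,
$$\sum_{j\le s'}\nu_j\sigma(y_j)\succeq c_0R^2\big(1-2\sigma(\beta(t-t_0))\big),$$
where $c_0>0$ does not depend on $R$.

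Let $g$ be $e'$ plus $\tau$ times the right side. The first two parts of (8) follow. Since $|\beta|D\lesssim1/R$, we can choose $R$ so that $\sigma(\beta(t-t_0))\le1/4$ on $J$ and $c_0R^2/2\ge4n+3$. Then $\tau\le h+g\lesssim\tau$ on $J$. The sequence $h+g$ lies in a fixed invariant space of bounded dimension. Lemma 1, after translating $J$ to the origin, gives the last part of (8).

*Step 4: a class containing a time $z$ with $d(z)\le R$.* Then $z\in I^*$, so $f(z)\ge0$. Write $u=t-z$. Apply Lemma 2(iii) to each $j\le s'$ with $\varepsilon=R\nu_j^{-1/2}$, and multiply by $a_jb_j$. This gives
$$f\succeq h+g_0+\frac\tau2\sum_{j\le s'}\nu_j\sigma(\theta_ju).\tag{10}$$
Here $g_0$, which includes $e'$, lies in a fixed invariant space of bounded dimension. It satisfies $|g_0|\lesssim\tau$ on $I^*$ and $(h+g_0)(z)=f(z)$.

Every other time in the class has $d>R'$. By the triangle inequality, each lattice vector with nonzero first coordinate has norm at least $R'-R\ge R'/2$.

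Given a fixed number $\alpha$, define $\psi$ by requiring that $\psi(v_i)\in[-\pi,\pi]$ be congruent modulo $2\pi$ to $\alpha$ times the first coordinate of $v_i$. This value is zero when that coordinate is zero, so $\|\psi\|_*\lesssim1/R'$. The congruence extends to all of $\Lambda$. Therefore $m$ is integral, and
$$\alpha u\equiv\beta u+\sum m_j\theta_ju\pmod{2\pi}\qquad(u\in q\mathbb Z).$$
By Lemma 2(ii) and (9), on the class,
$$\sigma(\alpha u)\preceq2\sigma(\beta u)+O\big((R')^{-2}\big)\sum_{j\le s'}\nu_j\sigma(\theta_ju),\qquad|\beta|\lesssim\frac1{R'D}.\tag{11}$$

Let $\lambda=O(L)$ be the least integer with $2^{\lambda-2}\ge(R+1)D$. Sum (11) over $\alpha_i=2\pi/2^i$ for $1\le i\le\lambda$, and denote the corresponding slopes by $\beta_i$. With (10), we obtain on the class, for some $\omega\asymp(R')^2/L$,
$$f\succeq G+\omega\tau\sum_i\sigma(\alpha_iu),\qquad G=h+g_0-2\omega\tau\sum_i\sigma(\beta_iu).\tag{12}$$

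Define $g$ so that the right side of this inequality is $h+g$. Both $g$ and $G$ lie in fixed invariant spaces of dimension $O(L)$, hence at most $w$. Also $|g|\lesssim(R')^2\tau$ on $I$. By the choice of $B$, the first two parts of (8) hold.

Finally, $G(z)=f(z)\ge0$. The range $|u|\le2^\lambda$ lies within distance $ED$ of $J$, and so inside $I^*$. On this range $|h|\lesssim\tau$, by Lemma 4(d) and Lagrange interpolation of $P$ at $n+1$ points of $J$ with spacing $\gtrsim D$. On the same range,
$$\omega\sum_i\sigma(\beta_iu)\lesssim\frac{\omega L}{(R')^2}\lesssim1 .$$
Thus $|G|\lesssim\tau$ there, with a constant independent of $R'$.

For $R'$ a sufficiently large multiple of $L$, the sequence $G/(\omega\tau)$ therefore satisfies the hypotheses of Lemma 3, after translating $J$ to the origin. This proves the last part of (8). ∎

### A.7 Proof of Theorem 1 and Corollary 1

Apply Proposition 1 with $K=k$ to the characteristic polynomial of $A^T$. Let $\phi_1,\dots,\phi_r$ be the resulting nonnegative functions. For $x\in\mathcal S_M$ and $0\le j<T$, the sequence $t\mapsto1-c_i^\top A^{Tt+j}x$ belongs to $\mathcal F$. Hence there are $y_{ijl}\ge0$ with
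$$1-c_i^\top A^{Tt+j}x=\sum_{l=1}^ry_{ijl}\,\phi_l(t)\qquad(1\le i\le p,\ 0\le j<T,\ 0\le t<k).$$
Conversely, these linear equations together with $y\ge0$ imply every inequality in (2). They form a lifted description of size $pTr$.

If $A$ has real spectrum, the eigenvalues of $A^2$ are nonnegative, so $A^2$ is $1$-nonresonant. Constant factors are absorbed in $\gamma$, because $L\ge2$. ∎

### A.8 Proof of Theorem 2

Take $T=2$. The nonzero real eigenvalues give slow roots of $A^2$. If $\theta$ is uniform on $(0,\pi)^s$, then $2\theta$ is uniform on the torus.

The Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997, Theorem 1.21) bounds the counting error of at most $k$ points $\xi_t$, in any box, by a constant times
$$1+\sum_{0<\|m\|_\infty\le k}\frac{\big|\sum_te^{\mathrm im^\top\xi_t}\big|}{\prod_j\max\{1,|m_j|\}} .$$
For $\xi_t=2t\theta$ and consecutive $t$, the numerator is at most $\min\{k,\pi/\langle2m^\top\theta\rangle\}$. This bound does not depend on the interval of times, and its mean is $O(\log2k)$. So the least $H\ge1$ for which $2\theta$ satisfies (3) has mean $O((\log2k)^{s+1})$. Markov's inequality and Theorem 1 give (i).

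For (ii), apply Markov's inequality with $k=2^i$ and $\delta=i^{-2}$, and use the Borel–Cantelli lemma. Condition (3) for one horizon implies it for all smaller horizons. Thus, for almost every $\theta$, one can take $H\le C(\theta)(\log2k)^{s+3}$ for all $k$. ∎

### A.9 Proof of Corollaries 2 and 3

For Corollary 2, write $\|\exp(tF)\|\le\Gamma\exp(-at)$ with $a>0$. We can take $\rho=\exp(-a\Delta)$, with $\kappa$ independent of $\Delta$. Then $k\Delta$ is bounded, and every eigenvalue of $A$ satisfies $|\arg\lambda|\le\Delta\|F\|$. All roots are therefore slow for some $H$ independent of $\Delta$, and Theorem 1 applies.

For Corollary 3, fix a constraint vector $c$. Let $w_j$ be a vertex of $\mathcal W$ maximizing $c^\top A^jw$. The worst-case slack at time $t$ is
$$1-c^\top A^tx-\sum_{j<t}c^\top A^jw_j .$$
For $x\in\mathcal X$ it is positive when $t\ge k$.

For $j\ge n$ of a given parity, the difference $c^\top A^j(w-w')$ for two vertices is an exponential polynomial of order at most $n$ with positive bases. By Rolle's theorem, it vanishes identically or has fewer than $n$ real zeros. So $\{0,\dots,k-1\}$ splits, independently of $x$, into $O(N^2)$ intervals on each of which $w_j$ can be chosen $2$-periodic.

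Take one such interval, and redefine $w_j$ beyond it by periodic continuation. On the interval, the slack equals $b-c^\top A^t(x-\xi_t)$, where
$$b=1-\sum_{j\ge0}c^\top A^jw_j\ge\varepsilon,\qquad\xi_t=\sum_{j\ge0}A^jw_{t+j}\in\mathcal S_m\subseteq\mathcal X .$$
The vector $\xi_t$ depends only on the parity of $t$. After division by $b$, each parity class gives a member of $\mathcal F$ for the matrix $A^2$ and the bound $2\kappa/\varepsilon$. Apply Proposition 1 to each constraint, interval and parity, and conclude as in A.7. ∎
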